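# Regularity and Optimal Rates for Sample Selection Bounds beyond Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sharp bounds on treatment effects at the intensive and extensive margins under conditional monotonicity. Heiler, Kaufmann and Veliyev (2024) show that these bounds are pathwise differentiable exactly when treatment changes the selection probability at almost every covariate value. They assume strong overlap and outcome densities bounded away from zero on a fixed compact support. We give necessary and sufficient conditions for every outcome distribution with a finite mean, under weak overlap. At this level of generality, their criterion is neither necessary nor sufficient. With a continuous covariate, our conditions are also necessary for locally uniform root-$n$ estimation. We then determine the minimax rate attainable from machine learning first stages as a function of the outcome tail, the margin exponent and the first-stage errors. The estimator that attains this rate is asymptotically normal and efficient under explicit conditions that allow Gaussian and polynomial tails.

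**Keywords:** Heavy tails; Lee bounds; Minimax rates; Pathwise differentiability; Principal strata

**JEL classification:** C13, C14, C21

## 1 Introduction

This paper asks when sharp bounds on treatment effects in selected samples can be estimated at the parametric rate. The leading example is the effect of job training on wages, which are recorded only for the employed. The bounds trim one tail of the wage distribution in the arm with higher employment. The trimmed mass is $|\Delta(x)|$, where $\Delta(x)$ is the effect of treatment on the selection probability at covariate value $x$.

Heiler, Kaufmann and Veliyev (2024), henceforth HKV, prove in their Theorem 5.1 that the bounds are pathwise differentiable if and only if $P(\Delta(X)=0)=0$. They require compactly supported outcomes with densities bounded away from zero. This excludes discrete outcomes as well as normal and Pareto models for earnings. The restriction matters most when selection effects are small, because the trimming threshold is then an extreme quantile.

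We first remove these restrictions. Theorem 4.1 shows that a bound is pathwise differentiable if and only if an explicit kink coefficient vanishes, a candidate influence function has finite variance, and the trimming thresholds are locally uniformly integrable. The last condition can fail because of the tail of an arm that is never trimmed.

We next show what irregularity costs. If the covariate distribution has no atoms, then at an irregular law no estimator is root-$n$ consistent uniformly over local alternatives, whether or not it is biased (Theorem 4.2).

Finally, we find the optimal rate (Theorems 5.1 and 5.2). Suppose that outcome quantiles grow at most like $t^{-\gamma}$ at tail probability $t$, with $\gamma<1/2$, and that $P(0<|\Delta(X)|\le t)\lesssim t^\alpha$. Let the selection probabilities be learned with $L^2$ error $\lambda\ge n^{-1/2}$, and the other nuisances with error $\zeta$. For $\alpha\ne2\gamma$, the minimax rate is
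$$n^{-1/2}+\lambda^{2(1+\alpha-\gamma)/(2+\alpha)}+\zeta^2 .$$
The theorems also cover the case $\alpha=2\gamma$ and Gaussian tails.

Section 2 reviews related work and Section 3 defines the bounds. Section 4 treats regularity and Section 5 treats estimation. Section 6 compares the results with HKV, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature

Trimming bounds go back to Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Semenova (2025) develops debiased estimation under conditional monotonicity. Our estimator borrows her device of not trimming when the estimated selection effect is small.

HKV is the closest work on regularity. It builds on the characterization of Luedtke and van der Laan (2016) for the value of an optimal treatment rule. Khandamiryan and Semenova (2026) show that a unique dual solution and bounded second moments suffice for differentiability in finite conditional linear programs. Semenova, Khandamiryan and Korobka (2026) obtain efficient estimators without monotonicity under regularity conditions. Our kink condition is the counterpart of dual uniqueness. We know of no earlier necessary and sufficient condition for general outcomes.

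Hirano and Porter (2012) rule out regular or locally unbiased estimation of nondifferentiable functionals. Theorem 4.2 rules out the rate itself. Its mechanism is related to the difficulty of estimating an $L^1$ norm (Lepski, Nemirovski and Spokoiny, 1999).

We use the dual formula for tail means of Rockafellar and Uryasev (2002). Dual scores for causal bounds appear in Ji, Lei and Spector (2023) and Dorn, Guo and Kallus (2025). For bounded outcomes, our requirement on $\lambda$ has the exponent known for the optimal value (Luedtke and van der Laan, 2016; Whitehouse et al., 2025). Its dependence on the tail appears to be new. Our optimality criterion is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman (2023). The lower bounds use standard mixtures over random signs (Tsybakov, 2009, Chapter 2).

## 3 Model and Sharp Bounds

We observe iid copies of $W=(SY,S,D,X)$ with law $P$. Here $D$ is a binary treatment, $S$ indicates that the outcome $Y$ is observed, and $X$ is a random vector. Given $X$, treatment is independent of the potential outcomes $Y(d)$ and selection indicators $S(d)$. At each $x$, either $S(1)\ge S(0)$ or $S(1)\le S(0)$ almost surely. Write
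$$m_d(x)=P(D=d\mid X=x),\qquad s_d(x)=P(S=1\mid D=d,X=x),$$
and let $\Delta=s_1-s_0$, $s_*=\min(s_0,s_1)$ and $\mathcal X^0=\{\Delta=0\}$. We use $z_\pm=\max(\pm z,0)$, and $E_n$ denotes a sample mean.

**Assumption 3.1 (Existence of the Bounds).** *The stratum of interest has positive probability. For $d=0,1$, we have $0<m_d(X)<1$ and $0<s_d(X)<1$ almost surely, and $E[E(S|Y|\mid D=d,X)]<\infty$.*

Let $\mu$ be a finite measure on $\mathbb R$ with a first moment. For $0\le u\le\mu(\mathbb R)$, the integral over its top $u$ units of mass is
$$T(\mu,u)=\max_{0\le\nu\le\mu,\ \nu(\mathbb R)=u}\int z\,d\nu=\inf_{p\in\mathbb R}\Big\{pu+\int(z-p)_+\,d\mu\Big\}.\tag{3.1}$$
For $0<u<\mu(\mathbb R)$, the infimum is attained exactly at those $p$ with $\mu(z>p)\le u\le\mu(z\ge p)$ (Rockafellar and Uryasev, 2002).

The following notation treats all strata at once. As in HKV, the complier bound uses a known limit $\bar y_0\ge Y(0)$, and the defier bound uses a known limit $\underline y_1\le Y(1)$.

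| Stratum | $\iota$ | $V$ | $(c_0,c_1)$ | Share $\pi(x)$ |
|---|---|---|---|---|
| Always-takers (intensive margin) | 1 | $(2D-1)Y$ | $(0,1)$ | $s_*$ |
| Compliers | 0 | $D(\bar y_0-Y)$ | $(0,-1)$ | $\Delta_+$ |
| Defiers | 0 | $(1-D)(Y-\underline y_1)$ | $(-1,0)$ | $\Delta_-$ |
| Extensive margin | 0 | sum of the two above | $(-1,-1)$ | $\Delta_++\Delta_-$ |

For a function $Z$ of $(Y,D)$, let $\mu_d=P(S=1,Z\in\cdot\mid D=d,X=x)$ and define
$$F[Z](x)=\iota\sum_d\int z\,d\mu_d-H(x),\qquad H(x)=T(\mu_1,\Delta_+)+T(\mu_0,\Delta_-).$$
The sharp lower bound on the average effect in the stratum is
$$\beta(P)=E\big[F[V](X)\big]/\Pi,\qquad \Pi=E[\pi(X)].$$
Indeed, the always-takers can be any submeasure of mass $s_*$ in each arm (Semenova, Khandamiryan and Korobka, 2026, Proposition 2.1). For continuous outcomes, $\beta(P)$ is the bound of HKV. Upper bounds follow by reversing the sign of $Y$, so all results apply to them too.

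From now on, fix $\beta=\beta(P)$, $Z=V-\beta c_D$ and $F=F[Z]$. Since $F[c_D]=\pi$ and $F[Z]=F[V]-\beta\pi$, we have $E[F]=0$. For any other law $P'$,
$$\Pi(P')\{\beta(P')-\beta\}=E_{P'}[F'(X)],\tag{3.2}$$
where $F'$ is computed under $P'$ with the same $Z$.

## 4 Regularity and Efficiency Bounds

### 4.1 The General Case

A path with score $g$ is a family of laws $dP_t=(1+tg_t)\,dP$, where $g$ is bounded and $\|g_t-g\|_\infty\to0$ as $t\downarrow0$. This includes the submodels in HKV. The bound is *pathwise differentiable* if some $\psi_0\in L^2(P)$ satisfies $\{\beta(P_t)-\beta\}/t\to E[\psi_0g]$ along every path. Three objects decide whether this holds.

**The kink coefficient.** If $\Delta(x)\ne0$, let $d^*=1(\Delta>0)$ be the trimmed arm. Let $[q^-,q^+]$ be the set of minimizers in (3.1) for $T(\mu_{d^*},|\Delta|)$. If $\Delta(x)=0$, let $\bar z_d$ be the upper endpoint of the support of $\mu_d$. Put
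$$(q,\kappa)=\begin{cases}\big(\tfrac12(q^++q^-),\ \tfrac12(q^+-q^-)\big)&\text{if }\Delta\ne0,\\ \big(\tfrac12(\bar z_1-\bar z_0),\ -\tfrac12(\bar z_1+\bar z_0)\big)&\text{if }\Delta=0.\end{cases}$$
In the second case, set $(q,\kappa)=(0,-\infty)$ if an endpoint is infinite.

**The candidate influence function.** Let
$$f=\begin{cases}S\{\iota Z-1(D=d^*)(Z-q)_+-\operatorname{sgn}(\Delta)(2D-1)q\}&\text{if }\Delta\ne0,\\ S\{\iota Z-(2D-1)q\}&\text{if }\Delta=0.\end{cases}$$
By (3.1), $\sum_dE[f\mid D=d,X]=F$. Define
$$\psi=\frac1\Pi\Big\{F(X)+\frac{f-E[f\mid D,X]}{m_D(X)}\Big\}.$$

**The local trimming threshold.** Let $T^\pm(\mu,u)=\sup\{\int z_\pm\,d\nu:0\le\nu\le\mu,\ \nu(\mathbb R)\le u\}$. With $b(x)=\sum_ds_d(1-s_d)$, define
$$G(u,x)=T^+(\mu_1,u_+)+T^+(\mu_0,u_-),\qquad \Gamma_t(x)=\frac1t\sup_{|w|\le tb(x)}|G(\Delta+w,x)-G(\Delta,x)|.$$
Thus $\Gamma_t$ measures the size of the outcomes that enter or leave the trimmed tail when the selection effect moves slightly.

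**Theorem 4.1 (Regularity).** *Under Assumption 3.1, $\beta$ is pathwise differentiable at $P$ if and only if all of the following hold:*

*(a) $\kappa(X)=0$ almost surely;*

*(b) $E[\psi^2]<\infty$;*

*(c) $\lim_{M\to\infty}\limsup_{t\downarrow0}E[\Gamma_t\,1(\Gamma_t>M)]=0$.*

*In that case, $\psi$ is the efficient influence function.*

Condition (c) holds whenever $E[\bar\Gamma]<\infty$, where
$$\bar\Gamma(x)=\begin{cases}b\max\{G(\Delta,x),G(-\Delta,x)\}/|\Delta|&\text{if }\Delta\ne0,\\ b\max(\bar z_0,\bar z_1,0)&\text{if }\Delta=0.\end{cases}$$
This is because $\Gamma_t\le\bar\Gamma$ by Lemma A.1. The examples below show that no two of the three conditions imply the third.

For bounded $g$ with mean zero, let $dP_{n,g}=(1+g/\sqrt n)\,dP$. Call $\beta$ *locally root-$n$ estimable* at $P$ if there are estimators $\tilde\beta_n$ and a constant $M>0$ such that, for every such $g$,
$$\limsup_n P_{n,g}^n\big(\sqrt n\,|\tilde\beta_n-\beta(P_{n,g})|>M\big)\le1/4.\tag{4.1}$$
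This is a weak requirement. The estimators may be biased and may even depend on $P$.

**Theorem 4.2 (Root-$n$ Estimability).** *Suppose Assumption 3.1 holds. If (b) or (c) fails, $\beta$ is not locally root-$n$ estimable. If the law of $X$ has no atoms, $\beta$ is locally root-$n$ estimable if and only if (a), (b) and (c) hold.*

### 4.2 Example I: Bounded Outcomes

With bounded outcomes and strong overlap, (b) and (c) are automatic. Under the assumptions of HKV, the conditional supports are fixed intervals $[\underline y_d,\bar y_d]$, so $\kappa=0$ outside $\mathcal X^0$. On $\mathcal X^0$, $\kappa$ is a nonzero multiple of $\bar y_1-\underline y_0-\beta$ for always-takers, and of $\beta-\underline y_1+\bar y_0$ otherwise. Both quantities are positive. Hence (a) reduces to $P(\mathcal X^0)=0$, and we recover their theorem.

In general, that criterion fails in both directions. Consider always-takers with $m_1=1/2$.

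*It is not sufficient.* Take no covariates, $(s_0,s_1)=(1/2,3/4)$, and a binary outcome with $P(Y=1\mid S=1,D=1)=1/3$. There is no point mass, but $\kappa=1/2$.

*It is not necessary.* Take two equally likely cells with control outcomes uniform on $[0,1]$. In the first, $s_0=s_1=1/2$ and treated outcomes are uniform on $[0,1]$. In the second, $(s_0,s_1)=(1/2,3/4)$ and treated outcomes are uniform on $[2,7/2]$. The cell bounds are $0$ and $2$, so $\beta=1$. In the first cell, $\bar z_1=\bar z_0=0$. The bound is therefore pathwise differentiable although $P(\mathcal X^0)=1/2$.

### 4.3 Example II: Heavy Tails

Consider always-takers with $X$ uniform on $(0,1)$, $m_1=s_1=1/2$ and $\Delta(x)=x^{1/\alpha}/4$ for some $\alpha>0$. Within each arm, let selected outcomes be independent of $X$. Monotonicity holds strictly, so there is no point mass.

Suppose first that both outcomes are Student-$t$ with $k>2$ degrees of freedom. Then (a) holds. Since $\bar\Gamma\lesssim\Delta^{-1/k}$, (c) holds when $\alpha k>1$. Moreover, $q\asymp\Delta^{-1/k}$ and $E[\psi^2\mid X]\asymp q^2$ as $\Delta\downarrow0$. Hence (b) holds, and the bound is regular, exactly when $\alpha k>2$.

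Now make the treated outcome uniform and keep the control outcome Student-$t$. Then (a) and (b) hold for every $\alpha$, and (c) holds when $\alpha k>1$. However, $\Gamma_t\gtrsim t^{-1/k}$ for small $t$ on the set $\{\Delta\le tb/2\}$, whose probability is of order $t^\alpha$. So (c) fails when $\alpha k\le1$. The usual variance formula is then finite, yet the bound is not locally root-$n$ estimable.

## 5 Estimation and Inference

### 5.1 Estimators

Given first-stage estimates $\hat m_d$ and $\hat s_d$ and a threshold $\tau>0$, put
$$\hat d=1(\hat s_1>\hat s_0),\qquad \hat u=1-\hat s_{1-\hat d}/\hat s_{\hat d},\qquad \hat I=1(\hat u>\tau).$$
Let $Q_d(t,x)$ be the $(1-t)$-quantile of $V$ given $S=1,D=d,X=x$. Let $\hat q(x)$ estimate $Q_{\hat d}(\hat u,x)$ where $\hat I=1$. Define
$$V^\tau=\iota V-\hat I\,1(D=\hat d)(V-\hat q)_+,\qquad \hat p_d=\hat I\,(2d-1)(2\hat d-1)\hat q.$$
Let $\hat\rho_d$ estimate $\rho_d(x)=E[V^\tau\mid S=1,D=d,X=x]$, with the fitted functions held fixed. Set
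$$\hat f=S(V^\tau-\hat p_D),\qquad \hat r_d=\hat s_d(\hat\rho_d-\hat p_d),\qquad \hat\varphi[V]=\hat r_0+\hat r_1+\frac{\hat f-\hat r_D}{\hat m_D}.$$
Define $\hat\varphi[c_D]$ by replacing $(V,\hat q,\hat\rho_d)$ with $(c_D,c_{\hat d},\iota c_d)$. The estimator is
$$\hat\beta=E_n\hat\varphi[V]\big/E_n\hat\varphi[c_D],$$
with $\hat\beta=0$ if the denominator vanishes.

### 5.2 Definitions and Assumptions

A *tail envelope* is a nonincreasing function $U:(0,\infty)\to[1,\infty)$ with $U(1)=1$ such that $t^\gamma U(t)$ is nondecreasing for some $\gamma\in[0,1/2)$. On $(0,1]$, the leading cases are:

- $U=1$ for bounded outcomes;
- $U(t)=\{1+\frac12\log(1/t)\}^{1/2}$ for Gaussian outcomes;
- $U(t)=t^{-\gamma}$ for polynomial tails.

Fix $U$ and constants $\alpha\ge0$, $K\ge1$ and $\epsilon\in(0,1/2)$.

**Assumption 5.1 (Tails and Margin).** *For $d=0,1$ and almost every $x$:*

*(i) $m_d,s_d\in[\epsilon,1-\epsilon]$, $\Pi\ge\epsilon$, and $E[V^2\mid S=1,D=d,X=x]\le K$;*

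*(ii) $Q_d(\cdot,x)$ is locally absolutely continuous on $(0,1-\epsilon/2]$, and $|Q_d|+t|\partial_tQ_d|\le KU(t)$ almost everywhere there;*

*(iii) $P(0<|\Delta(X)|\le t)\le Kt^\alpha$ for all $t>0$.*

Part (iii) allows a point mass at zero, and it is no restriction when $\alpha=0$.

We measure the quantile error by the excess check loss
$$e(x)=\ell_x(\hat q)-\min_p\ell_x(p),\qquad \ell_x(p)=\hat up+E[(V-p)_+\mid S=1,D=\hat d,X=x].$$
If the outcome density is bounded, $e$ is at most a constant times the squared quantile error.

Let $n^{-1/2}\le\lambda\le1$ and $0\le\zeta\le1/2$. From now on,
$$\tau=\lambda^{2/(2+\alpha)}.$$

**Assumption 5.2 (First Stage).** *We have $\hat m_d,\hat s_d\in[\epsilon,1-\epsilon]$, and $|\hat q|\le KU(\hat u)$ where $\hat I=1$. For $d=0,1$,*
$$\|\hat s_d-s_d\|_2\le\lambda,\qquad \|\hat m_d-m_d\|_2\le\zeta,\qquad \|\hat\rho_d-\rho_d\|_2\le\zeta,\qquad E[\hat Ie]\le\zeta^2 .$$

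The range restrictions can be imposed by clipping. Define
$$R_n=\frac{\sigma(\tau)}{\sqrt n}+\tau^{1+\alpha}U(\tau)+\zeta^2,\qquad \sigma(\tau)^2=\int_0^1U\big(\max(\tau,x^{1/\alpha})\big)^2\,dx,$$
where $x^{1/\alpha}$ is read as $0$ if $\alpha=0$.

### 5.3 Rates and Asymptotic Normality

Let $\psi^\circ$ be the function $\psi$ computed with $q=0$ on $\mathcal X^0$.

**Theorem 5.1 (Upper Bound and Inference).** *Suppose Assumption 5.1 holds.*

*(i) If the first stage is fixed and satisfies Assumption 5.2, then*
$$E\min(|\hat\beta-\beta|,1)\le CR_n,$$
*where $C$ depends only on $(\alpha,\gamma,K,\epsilon)$.*

*(ii) Let the first stage be cross-fitted on a fixed number of balanced folds and satisfy Assumption 5.2 with probability tending to one. Suppose that $\alpha>0$, $\sigma(0)<\infty$ and $\sqrt n\{\tau^{1+\alpha}U(\tau)+\zeta^2\}\to0$. Then*
$$\sqrt n(\hat\beta-\beta)=\sqrt n\,E_n\psi^\circ+o_P(1)\xrightarrow{d}N\big(0,E[(\psi^\circ)^2]\big).$$
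*The variance is consistently estimated by $E_n(\hat\varphi[V]-\hat\beta\hat\varphi[c_D])^2/(E_n\hat\varphi[c_D])^2$. If also $P(\mathcal X^0)=0$, then $\beta$ is pathwise differentiable and $\hat\beta$ is efficient.*

The limit in (ii) is for a fixed law. It is therefore consistent with Theorem 4.2 when there is a point mass.

### 5.4 Optimality

For a fixed first stage $\hat\eta=(\hat m,\hat s,\hat q,\hat\rho)$, let $\mathcal P(\hat\eta)$ contain the laws under which Assumptions 5.1 and 5.2 hold.

**Theorem 5.2 (Lower Bound).** *Consider always-takers, compliers or defiers. Let $\epsilon\le1/16$, and let $K$ exceed a constant depending only on $(\alpha,\gamma)$. There is an absolute constant $c>0$ such that, for all admissible $n,\lambda,\zeta$,*
$$\sup_{\hat\eta}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P(\hat\eta)}E_P\min(|\tilde\beta-\beta(P)|,1)\ge cR_n .$$
*The infimum is over all functions of the sample and $\hat\eta$.*

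The proof uses only laws without point mass. The first two terms of $R_n$ remain even when the propensity score and the conditional outcome distributions are known.

For $U(t)=t^{-\gamma}$, we have $\sigma(\tau)\asymp1$ if $\alpha>2\gamma$, and $\sigma(\tau)/\sqrt n\lesssim\tau^{1+\alpha-\gamma}$ if $\alpha<2\gamma$. This gives the rate stated in the Introduction. With $\alpha=0$ and $\lambda=\zeta=n^{-1/2}$, the rate is $n^{-(1-\gamma)/2}$ for polynomial tails and $\sqrt{\log n/n}$ for Gaussian tails.

## 6 Comparison to Heiler, Kaufmann and Veliyev (2024)

Theorem 4.1 contains Theorem 5.1 of HKV for the same strata and for both bounds. It drops compact support, common support, the existence of a density, and strong overlap. Theorem 4.2 strengthens the negative half of their result even under their own assumptions. With a point mass and a continuous covariate, no confidence interval for a sharp bound with deterministic length $O(n^{-1/2})$ keeps 75% coverage along all local alternatives.

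Their Theorem 6.1 on estimating sharp bounds requires bounded outcomes, no point mass, and $\lambda^{2\alpha/(2+\alpha)}=o(n^{-1/2})$. As they note, this cannot hold for $\alpha\le2$. Yet $\alpha=1$ is the relevant value whenever $\Delta(X)$ has a positive continuous density at zero. In that case, Theorem 5.1 needs $\zeta=o(n^{-1/4})$ and the following rates.

| Outcome | Requirement on $\lambda$ |
|---|---|
| Bounded, as in HKV | $o(n^{-3/8})$ |
| Gaussian | $o((n\log n)^{-3/8})$ |
| Student-$t$ with $k>2$ degrees of freedom | $o(n^{-3k/(8k-4)})$ |

By Theorem 5.2, first-stage guarantees of larger order cannot ensure the root-$n$ rate.

## 7 Concluding Remarks

The regularity of sample selection bounds depends jointly on how often selection effects are small and on how heavy the outcome tails are. The characterization in Theorem 4.1 needs only a finite mean and weak overlap. The rate results need more: smooth quantile functions, and values of $\alpha$ and $\lambda$ to set the threshold. The rates are optimal given first-stage error guarantees alone, and further structure on the nuisance functions may permit faster ones.

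## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *Journal of the American Statistical Association* 120.

Heiler, P., Kaufmann, A. and Veliyev, B. (2024). Treatment evaluation at the intensive and extensive margins. arXiv:2412.11179.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

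Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Semenova, V. (2025). Generalized Lee bounds. *Journal of Econometrics*; arXiv:2008.12720.

Semenova, V., Khandamiryan, G. and Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

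Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28.

## Appendix A: Proofs

### A.1 Notation and Auxiliary Results

We often suppress the argument $x$. Let $a(x)=\sum_d\int|z|\,d\mu_d$, which is integrable. The function $G(\cdot,x)$ is continuous, lies in $[0,a]$ and vanishes at zero. On each half-line it is concave and nondecreasing in $|u|$.

**Lemma A.1.** *(i) $\Gamma_t\le\bar\Gamma$ for all $t>0$.*

*(ii) Suppose $(1-\theta)\mu_d\le\mu_d'\le(1+\theta)\mu_d$ for $d=0,1$ and some $\theta\in[0,1)$. Let $F'$ and $\Delta'$ be computed from $\mu_0',\mu_1'$. Then*
$$|F'-F+G(\Delta')-G(\Delta)|\le3\theta a .$$

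*Proof.* (i) The case $\Delta=0$ is immediate. Let $\Delta\ne0$ and $u=\Delta+w$. If $u\Delta\ge0$, concavity gives $|G(u)-G(\Delta)|\le|w|G(\Delta)/|\Delta|$. Otherwise $|w|\ge\max(|u|,|\Delta|)$. Then both $G(u)$ and $G(\Delta)$ lie between $0$ and $\max_\pm G(\pm w)\le|w|\max_\pm G(\pm\Delta)/|\Delta|$.

(ii) Put $u_d=s_d-s_*$. The top $u_d$ units of mass maximize the integral of $z_+$, and the remaining $s_*$ units maximize that of $z_-$. Hence
$$T(\mu_d,u_d)=T^+(\mu_d,u_d)+T^-(\mu_d,s_*)-\int z_-\,d\mu_d .$$
The same identity holds with primes. Each $T^\pm$ is monotone and positively homogeneous in the pair $(\mu,u)$. So $T^+(\mu_d',u_d')$ is within a factor $1\pm\theta$ of $T^+(\mu_d,u_d')$, and the latter terms sum to $G(\Delta')$. Since $|s_*'-s_*|\le\theta s_*$, also $T^-(\mu_d',s_*')$ is within a factor $1\pm\theta$ of $T^-(\mu_d,s_*)$. These two replacements cost at most $\theta a$ together. The integrals of $z_-$ and of $z$ each cost at most $\theta a$. ∎

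Let $A=S\,1(D\ne d^*\text{ or }Z\le q)$ if $\Delta\ne0$, and $A=S$ if $\Delta=0$. Define
$$\phi=(2D-1)\frac{A-E[A\mid D,X]}{m_D},\qquad \phi_0=m_0m_1\phi .$$
Then $|\phi_0|\le1$ and $E[\phi_0\mid D,X]=0$. If $q^-<q^+$, then $\mu_{d^*}$ has no mass in $(q^-,q^+)$ and has mass $|\Delta|$ above $q$. Thus, wherever $\kappa\ne0$, we have $E[A\mid D,X]=s_*$ and
$$E[\phi\phi_0\mid X]=s_*(1-s_*)>0.\tag{A.1}$$

**Lemma A.2.** *Under (c), $\kappa$ is almost surely finite, $\psi$ is integrable with mean zero, and along every path*
$$\frac{\beta(P_t)-\beta}t\to\dot\beta(g):=E[\psi g]+\Pi^{-1}E\big[\kappa\,|E(\phi g\mid X)|\big].\tag{A.2}$$
*The last integrand is integrable.*

*Proof.* Where $\kappa=-\infty$, we have $\Gamma_t\to\infty$. By Fatou's lemma and (c), this set is null.

Given $(D,X)$, the law $P_t$ has density $1+th_t$ relative to $P$, where
$$h_t=\frac{g_t-E[g_t\mid D,X]}{1+tE[g_t\mid D,X]}\to h:=g-E[g\mid D,X]$$
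uniformly. Write $E_d$ for the expectation given $D=d,X=x$.

**Step 1: The derivative at a fixed $x$.** Suppose $\Delta>0$. For small $t$, (3.1) gives $H_t=\min_p\{j(p)+tj_t(p)\}$, where
$$j(p)=p\Delta+\int(z-p)_+\,d\mu_1,\qquad j_t(p)=E_1[S\max(Z,p)h_t]-pE_0[Sh_t].$$
Since $0<\Delta<s_1$, the function $j$ grows linearly in both directions. Also, $|j_t(p)|\le C_x(1+|p|)$, and $j_t$ converges locally uniformly to the function $j_0$ formed with $h$. So the minimizers $p_t$ stay bounded and cluster in $[q^-,q^+]$. For every $p$ in that interval,
$$j_t(p_t)\le(H_t-H)/t\le j_t(p).$$
Hence $(H_t-H)/t\to\min_{[q^-,q^+]}j_0$. If the interval is nondegenerate, $j_0$ is affine on it with slope $E_1[Ah]-E_0[Ah]=E[\phi g\mid X]$. The minimum therefore equals $j_0(q)-\kappa|E(\phi g\mid X)|$. The case $\Delta<0$ is symmetric.

Suppose $\Delta=0$. Then $\Delta_t/t\to\dot\Delta:=E[\phi g\mid X]$. The perturbed measures have densities in $[1/2,2]$ relative to $\mu_d$ for small $t$. So their means over a vanishing top mass tend to $\bar z_d$, and
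$$(H_t-H)/t\to\bar z_1\dot\Delta_++\bar z_0\dot\Delta_-=q\dot\Delta-\kappa|\dot\Delta| .$$
In all cases,
$$(F_t-F)/t\to\sum_dE_d[fh]+\kappa\,|E(\phi g\mid X)| .\tag{A.3}$$

**Step 2: Integration.** Let $|h_t|\le M$. Since $E_d[h_t]=0$, we have $|E_d[Sh_t]|\le2Ms_d(1-s_d)$, and so $|\Delta_t-\Delta|\le2Mtb$. Lemma A.1(ii) gives
$$|F_t-F|/t\le3Ma+2M\Gamma_{2Mt}.$$
By (c) and Vitali's theorem, (A.3) holds in $L^1$. Applying this to $g$ and $-g$ shows that both terms of the limit are integrable.

Next, $\Pi E[\psi g\mid X]=F\,E[g\mid X]+\sum_dE_d[fh]$ and $\Pi E[\psi\mid X]=F$. Taking $g=\operatorname{sgn}\psi-E[\operatorname{sgn}\psi]$ shows that $\psi$ is integrable, and then $E[\psi]=0$. Finally, (3.2) gives
$$\Pi(P_t)\{\beta(P_t)-\beta\}/t=E[(F_t-F)/t]+E[g_tF_t].$$
Since $\Pi(P_t)\to\Pi$, (A.2) follows. ∎

**Lemma A.3.** *Define*
$$L=\sup_{\|g\|_2\le1/2}\ \limsup_n\sqrt n\,|\beta(P_{n,g})-\beta|,$$
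*where $g$ is bounded with mean zero. If $L<\infty$, then (b) and (c) hold.*

*Proof.* Let $\mathcal B$ be the set of measurable functions $v(X)$ with $|v|\le1$. It is complete in the $L^2$ metric. For $M\ge1$ and $v\in\mathcal B$, put
$$g=Mv(X)(2D-1)(S-s_D(X)),\qquad t_n=M/\sqrt n.$$
Then $\|g\|_2\le M\|v\|_2/2$. Under $P_{n,g}$, the law of $(D,X)$ is unchanged and the selection effect is $\Delta+t_nvb$. Define
$$\Lambda_n(v)=t_n^{-1}E[G(\Delta+t_nvb)-G(\Delta)].$$
Lemma A.1(ii) with $\theta=t_n|v(x)|$, together with (3.2) and $\Pi(P_{n,g})\le1$, gives
$$\limsup_n|\Lambda_n(v)|\le L/M+3E[a|v|]\qquad\text{if }\|v\|_2\le1/M.\tag{A.4}$$

**Step 1: Finite endpoints.** Take $M=1$ and $v=(2d-1)1(\Delta=0,\bar z_d=\infty)$. The integrand of $\Lambda_n(v)$ is nonnegative, and it tends to infinity where $v\ne0$. By Fatou's lemma and (A.4), $v=0$ almost surely. Hence $\bar\Gamma<\infty$ almost surely.

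**Step 2: Condition (c).** We adapt the category argument from the classical proof of the Vitali–Hahn–Saks theorem. Fix $M$ and put $\eta=(L+2)/M$. Choose $\delta\in(0,1/M]$ such that $3E[a|v|]\le1/M$ for all $v\in\mathcal B$ with $\|v\|_2<\delta$.

Each $\Lambda_n$ is continuous on $\mathcal B$ by dominated convergence. By (A.4), the closed sets $\{v:\sup_{n\ge N}|\Lambda_n(v)|\le\eta\}$, $N\ge1$, cover the open set $\{\|v\|_2<\delta\}$. By Baire's theorem, one of them contains a ball of $\mathcal B$. Let $N$ be its index, and let the ball have center $v_0$ and radius $r$.

Let $P(X\in B)<r^2/4$ and $v\in\mathcal B$. Both $v1_B+v_01_{B^c}$ and $v_01_{B^c}$ lie in the ball. Since $\Lambda_n$ is additive over disjoint supports, $|\Lambda_n(v1_B)|\le2\eta$ for $n\ge N$.

For each such $n$, choose a measurable $v$ that attains the supremum defining $\Gamma_{t_n}$ up to an arbitrarily small error. This is possible because rational values of $v$ suffice. Splitting $B$ by the sign of the integrand gives $E[\Gamma_{t_n}1_B]\le4\eta$.

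For $t_{n+1}\le t\le t_n$, we have $\Gamma_t\le2\Gamma_{t_n}$. By Step 1, we may take $B=\{\bar\Gamma>M'\}$ with $M'$ large. This set contains $\{\Gamma_t>M'\}$, so
$$\lim_{M'\to\infty}\limsup_{t\downarrow0}E[\Gamma_t1(\Gamma_t>M')]\le8(L+2)/M .$$
Letting $M\to\infty$ proves (c).

**Step 3: Condition (b).** Lemma A.2 now applies. It gives
$$|E[\psi g]|=\tfrac12|\dot\beta(g)-\dot\beta(-g)|\le2L\|g\|_2$$
for all bounded $g$ with mean zero. Take $g=\psi_N-E[\psi_N]$ with $\psi_N=\psi1(|\psi|\le N)$. Then $\|\psi_N\|_2^2\le2L\|\psi_N\|_2$ for all $N$, which proves (b). ∎

### A.2 Proof of Theorem 4.1

Under (a)–(c), Lemma A.2 gives the derivative $E[\psi g]$ with $\psi\in L^2$. Bounded scores are dense among square-integrable functions with mean zero, so $\psi$ is the efficient influence function.

Conversely, differentiability implies $L<\infty$, so (b) and (c) hold by Lemma A.3. It also implies $\dot\beta(g)+\dot\beta(-g)=0$. Take $g=1_B\phi_0$ with $B=\{\kappa>0\}$ or $B=\{\kappa<0\}$. Then (A.1) and (A.2) give $E[1_B\kappa s_*(1-s_*)]=0$. Both sets are therefore null, which is (a). ∎

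### A.3 Proof of Theorem 4.2

**Step 1: Necessity of (b) and (c).** Suppose (4.1) holds, and let $\mathcal E_n=\{\sqrt n|\tilde\beta_n-\beta|\le M\}$. Then $\liminf_nP^n(\mathcal E_n)\ge3/4$.

If $\|g\|_2\le1/2$, the chi-square divergence of $P_{n,g}^n$ from $P^n$ is at most $\exp(1/4)-1$. Their total variation distance is then below $0.3$. So for large $n$, $\mathcal E_n$ intersects the event $\{\sqrt n|\tilde\beta_n-\beta(P_{n,g})|\le M\}$. Hence $L\le2M$, and Lemma A.3 gives (b) and (c).

**Step 2: Necessity of (a).** Suppose in addition that $X$ has no atoms and (a) fails. Let $B$ be one of $\{\kappa>0\}$ and $\{\kappa<0\}$ with positive probability. Choose $R$ such that
$$R\,\Pi^{-1}\big|E[1_B\kappa s_*(1-s_*)]\big|=4M.$$
Split $B$ into sets $B_1,\dots,B_J$ of equal probability. For independent uniform signs $\xi_j$, put $g_\xi=R\phi_0\sum_j\xi_j1_{B_j}$.

By (A.1) and (A.2), $|\dot\beta(g_\xi)-E[\psi g_\xi]|=4M$. By Cauchy–Schwarz, the average of $(E[\psi g_\xi])^2$ over $\xi$ is at most $R^2E[\psi^2]/J$. So for large $J$, at least nine tenths of the sign vectors satisfy $|\dot\beta(g_\xi)|>3M$. By (4.1), the mixture $\bar P_n=E_\xi P_{n,g_\xi}^n$ then satisfies $\limsup_n\bar P_n(\mathcal E_n)\le1/4+1/10$.

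On the other hand,
$$1+\chi^2(\bar P_n,P^n)=E_{\xi,\xi'}\big(1+E[g_\xi g_{\xi'}]/n\big)^n\le\cosh(R^2/J)^J\le\exp\{R^4/(2J)\}.$$
For large $J$, the total variation distance is below $1/10$. This contradicts $\liminf_nP^n(\mathcal E_n)\ge3/4$.

**Step 3: Sufficiency.** Under (a)–(c), take $\tilde\beta_n=\beta+E_n\psi$. Under $P_{n,g}$, the variable $\sqrt nE_n\psi$ has mean $E[\psi g]$ and variance at most $E[\psi^2]+o(1)$. Lemma A.2 and Chebyshev's inequality give (4.1) with $M=2\|\psi\|_2+1$. ∎

### A.4 Proof of Theorem 5.1

**Step 0: Preliminaries.** The definition of $U$ implies that $tU(t)$ is nondecreasing, $U(t/2)\le2U(t)$, and $\int_0^tU\le2tU(t)$. It also gives $U(t)\le t^{-1/2}$ for $t\le1$. Recall that $\lambda^2=\tau^{2+\alpha}$.

Assumption 5.1 gives $|\beta|\le C$. We have $\hat\varphi[V]-\beta\hat\varphi[c_D]=\hat\varphi[Z]$, where the last score uses $\hat q-\beta c_{\hat d}$ and $\hat\rho_d-\iota\beta c_d$. These shifts leave all first-stage errors unchanged and only enlarge $K$. Below, $Q_d,\hat q,\rho_d,\hat f$ and $\hat r_d$ refer to $Z$.

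Put $r_d=E[\hat f\mid D=d,X]$ and $\delta(x)=\sum_d|\hat s_d-s_d|$. Assumption 5.1(ii) gives
$$|H|\le C|\Delta|\,U(|\Delta|),\tag{A.5}$$
where the right side is zero if $\Delta=0$.

**Step 1: The trimming bias.** We claim that
$$|r_0+r_1-F|\le2\hat Ie+C\delta^2U(\tau)/\tau+C\tau U(\tau)\,1(0<|\Delta|\le2\tau).\tag{A.6}$$

*Case 1: $\hat I=0$.* The left side is $|H|$, and $|\hat s_1-\hat s_0|\le\tau$. If $|\Delta|\le2\tau$, (A.5) gives the last term. Otherwise $\delta\ge|\Delta|/2>\tau$, and (A.5) gives $|H|\le C\delta U(\tau)\le C\delta^2U(\tau)/\tau$.

When $\hat I=1$, write $d=\hat d$ and $u=1-s_{1-d}/s_d$, so that $|u-\hat u|\le C\delta$. Define
$$j(t)=\hat qt+E[(Z-\hat q)_+\mid S=1,D=d,X],\qquad \mathcal T(t)=\int_0^tQ_d .$$
By (3.1), $j\ge\mathcal T$ on $[0,1]$ and $j(\hat u)-\mathcal T(\hat u)=e$. Moreover, $r_0+r_1-F=H-s_dj(u)$.

*Case 2: $\hat I=1$ and $|u-\hat u|\le\epsilon\hat u/2$.* Here $u>0$, so $H=s_d\mathcal T(u)$. For $|h|\le\epsilon\hat u/2$, the point $\hat u+h$ lies in $[\hat u/2,1-\epsilon/2]$. Taylor's formula gives
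$$0\le(j-\mathcal T)(\hat u+h)\le e+h\{\hat q-Q_d(\hat u)\}+Ch^2U(\hat u)/\hat u .$$
Using both signs of $h$, we obtain
$$|h|\,|\hat q-Q_d(\hat u)|\le e+Ch^2U(\hat u)/\hat u .\tag{A.7}$$
Taking $h=u-\hat u$ in the last two displays gives $0\le(j-\mathcal T)(u)\le2e+C\delta^2U(\tau)/\tau$.

*Case 3: $\hat I=1$ and $|u-\hat u|>\epsilon\hat u/2$.* Here $\tau<\hat u\le C\delta$ and $|\Delta|\le|u|\le C\delta$. So $|H|\le C\delta U(\tau)$ by (A.5). Also,
$$|j(u)|\le e+|\mathcal T(\hat u)|+|\hat q|\,|u-\hat u|\le e+C\delta U(\tau).$$
Since $\delta\le C\delta^2/\tau$, (A.6) follows.

Taking expectations in (A.6) gives
$$E|r_0+r_1-F|\le C\{\tau^{1+\alpha}U(\tau)+\zeta^2\}.$$

**Step 2: The remaining bias.** We have $\hat r_d-r_d=\hat s_d(\hat\rho_d-\rho_d)+(\hat s_d-s_d)(\rho_d-\hat p_d)$ and $|\rho_d-\hat p_d|\le CU(\tau)$. Hence
$$\|\hat r_d-r_d\|_2\le\zeta+C\lambda U(\tau).\tag{A.8}$$
Furthermore,
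$$E\hat\varphi[Z]-E[r_0+r_1]=\sum_dE[(m_d/\hat m_d-1)(r_d-\hat r_d)].$$
In absolute value this is at most $C\{\zeta^2+\lambda^2U(\tau)^2\}$, and $\lambda^2U(\tau)^2\le\tau^{1+\alpha}U(\tau)$. Since $E[F]=0$,
$$|E\hat\varphi[Z]|\le C\{\tau^{1+\alpha}U(\tau)+\zeta^2\}.\tag{A.9}$$

**Step 3: The variance.** In Case 2, $\Delta\ne0$ and $\hat u\ge\max(\tau,|\Delta|)/2$. Thus $|\hat q|\le CU(\max(\tau,|\Delta|))$. Applying the margin condition to the level sets of $U$ gives
$$E\big[1(\Delta\ne0)\,U(\max(\tau,|\Delta|))^2\big]\le K\sigma(\tau)^2 .\tag{A.10}$$
By Markov's inequality, Case 3 has probability at most $C\lambda^2/\tau^2=C\tau^\alpha$. It therefore contributes at most $C\tau^\alpha U(\tau)^2\le C\sigma(\tau)^2$ to $E[\hat I\hat q^2]$.

Now $|\hat f|\le2S|Z|+2\hat I|\hat q|$. With (A.8) and $\lambda U(\tau)\le1\le\sigma(\tau)$, we get $\|\hat\varphi[Z]\|_2\le C\sigma(\tau)$. Together with (A.9), this gives $E|E_n\hat\varphi[Z]|\le CR_n$.

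Steps 1–3 also apply to $c_D$, whose quantile functions are constant. They give $E|E_n\hat\varphi[c_D]-\Pi|\le CR_n$. Part (i) follows from
$$\min(|\hat\beta-\beta|,1)\le\frac2\epsilon\big\{|E_n\hat\varphi[Z]|+|E_n\hat\varphi[c_D]-\Pi|\big\}.$$

**Step 4: Asymptotic linearity.** Under the conditions of (ii), $\tau$, $\lambda$ and $\zeta$ tend to zero. Also $\tau^\alpha U(\tau)^2\to0$, because $\sigma(0)<\infty$. Consider any deterministic sequence of first stages satisfying Assumption 5.2.

The probability of Case 3 and its contribution to $E[\hat I\hat q^2]$ vanish. In Case 2, $|\hat q|$ is dominated by $CU(|\Delta|)1(\Delta\ne0)$, which is square integrable by (A.10). So the sequence $\hat f^2$ is uniformly integrable.

On $\mathcal X^0$, Case 2 cannot occur, so $\hat I\to0$ in probability there. Outside $\mathcal X^0$, Case 2 holds except on a set of vanishing probability. On that part, $e\to0$ and $\hat u\to|\Delta|/s_{d^*}$ in probability. Then (A.7) with small $h$ and continuity of $Q_{d^*}$ give $\hat q\to q$ in probability.

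It follows that $\hat f$ converges in $L^2$ to the function $f$ with $q=0$ on $\mathcal X^0$. By (A.8) and overlap,
$$\|\hat\varphi[Z]-\Pi\psi^\circ\|_2\to0.$$

Now condition on the training data of each fold. Chebyshev's inequality and (A.9) give $\sqrt nE_n(\hat\varphi[Z]-\Pi\psi^\circ)=o_P(1)$. Since $E_n\hat\varphi[c_D]\to\Pi$ in probability, the expansion in (ii) follows. The same $L^2$ convergence and the boundedness of $\hat\varphi[c_D]$ give consistency of the variance estimator.

Finally, let $P(\mathcal X^0)=0$. Then $\psi=\psi^\circ\in L^2$, and continuity of $Q_d$ gives $\kappa=0$. Also $\bar\Gamma\le CU(|\Delta|)$ is integrable. Theorem 4.1 shows that $\psi^\circ$ is the efficient influence function. ∎

### A.5 Proof of Theorem 5.2

We treat always-takers and compliers. For defiers, exchange the arms. Each term of $R_n$ is at most one, and it suffices to obtain each separately.

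**Step 0: The common design.** Let $X$ be uniform on $[-1,1]$ and $m_1=1/2$. On the two halves of $[-1,0)$, let $(s_0,s_1)$ equal $(1/4,1/2)$ and $(1/2,1/4)$, and let $V=y_0c_D$ for a constant $y_0$. This region contributes a share $\Pi_0\ge1/16$. It adds $y_0\Pi_0$ to the numerator $N=E[F[V]]$. On $[0,1]$, let $s_1=1/2$, $s_0=1/2-\Delta$, and $V=0$ in the control arm.

Each step compares two hypotheses, under each of which $N$ and $\Pi$ are constant. We choose a common $y_0$ so that $N=0$ under the first hypothesis. Since $|F[V]|\le1$ on $[0,1]$ in all designs below, $|y_0|\le8$. As $\Pi\le1$, the two values of $\beta$ then differ by at least the difference in $N$.

If the two sample distributions are within total variation distance $1/2$, Le Cam's argument applies. Every estimator errs by at least half the difference in $\beta$ with probability at least $1/4$ under one of the laws.

In Steps 1 and 2, the treated arm on $[0,1]$ has $Q_1(t,x)=U(t)$. This is admissible because $U$ is locally Lipschitz with $t|U'|\le U$, and $\int_0^1U^2\le1/(1-2\gamma)$. On $[0,1]$ we then have
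$$F[V]=\text{constant}-\int_0^{\Delta_+}U(2w)\,dw .\tag{A.11}$$
The first stage is always the exact one for a reference law. In Steps 1 and 2, only $\hat s_0$ is in error.

**Step 1: The term $\sigma(\tau)/\sqrt n$.** Put $t(x)=\max(\tau,x^{1/\alpha})$. Compare the reference law, which has $\Delta=t/8$, with
$$\Delta'=\frac t8+\frac{U(t)}{8\sigma(\tau)\sqrt n}.$$
Since $\sigma(\tau)\ge\tau^{\alpha/2}U(\tau)$ and $n^{-1/2}\le\tau^{1+\alpha/2}$, we have $\Delta'\le t/4$. Both laws satisfy the margin condition with $K\ge8^\alpha$. Moreover,
$$\|\Delta'-\Delta\|_2^2=1/(128n)\le\lambda^2.$$
The chi-square divergence per observation is at most $1/(48n)$, so the total variation distance is below $1/2$. By (A.11), the numerators differ by at least
$$\frac12\int_0^1U(t)(\Delta'-\Delta)\,dx=\frac{\sigma(\tau)}{16\sqrt n}.$$

**Step 2: The term $\tau^{1+\alpha}U(\tau)$.** Split $[0,\tau^\alpha]$ into $J$ equal blocks. Let $\xi(x)$ equal $1$ on one half of each block and $-1$ on the other, with independent uniform orientations across blocks.

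On $[0,\tau^\alpha]$, the two hypotheses are $\Delta=\xi\tau/8$ and $\Delta=\xi\tau/4$, and the reference law has $\Delta=0$. On the rest of $[0,1]$, let $\Delta=1/4$. The margin condition holds with $K\ge8^\alpha$, and $\|\hat s_0-s_0\|_2\le\tau^{1+\alpha/2}=\lambda$. By (A.11), the numerators differ by
$$\frac{\tau^\alpha}4\int_{\tau/8}^{\tau/4}U(2w)\,dw\ge\frac{\tau^{1+\alpha}U(\tau)}{32}.$$

The conditional law of an observation is affine in $\xi(x)$. Given covariates with at most one observation per block, averaging over orientations therefore yields the reference law. Each mixture is thus within total variation distance $n^2/J$ of the reference sample distribution. Take $J\ge4n^2$.

**Step 3: The term $\zeta^2$.** Let $\Delta=1/4$ on $[0,1]$, and construct $\xi$ on this interval as in Step 2. Under the reference law, which is also the first hypothesis, the treated $V$ is uniform on $[-1/2,1/2]$. Under the second hypothesis, it has density $1+\zeta\xi(x)\operatorname{sgn}(v)$ on that interval.

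Under the second hypothesis, direct integration in the selected treated arm gives
$$E[V]=\frac{\zeta\xi}4,\qquad E[V_+]=\frac{1+\zeta\xi}8,\qquad \int_0^{1/2}Q_1=\frac{1+\zeta\xi}8-\frac{\zeta^2}{8(1+\zeta)} .$$
The reference first stage has $\hat u=1/2$ and $\hat q=0$. Hence $e\le\zeta^2/8$ and $|\hat\rho_1-\rho_1|\le\zeta/4$, so Assumption 5.2 holds. Assumption 5.1 holds because the density is at least $1/2$.

Terms linear in $\xi$ integrate to zero. The numerators therefore differ by $\zeta^2/\{32(1+\zeta)\}\ge\zeta^2/48$. The total variation bound of Step 2 applies again, which completes the proof. ∎
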